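# The Alternating Direction Method for Linear Programming Can Imitate the Proximal Point Algorithm, and Its Limit is PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternating direction method is known to be the proximal point algorithm applied to a certain splitting operator. We prove an approximate converse that uses only linear programs. Given a maximal monotone operator on $\mathbb R^n$, a compact set of starting points, and finitely many proximal point steps, there is one linear program on which the method, sampled at regular intervals, reproduces those steps to any prescribed accuracy.

We then determine how hard it is to tell which optimal solution the method selects. Consider solvable linear programs with rational data, a fixed rational penalty, and a start at the origin. Computing the limit to a given accuracy is possible in polynomial space, and is PSPACE-hard. Proximal point theory confines the primal-dual limit to a ball, computable in polynomial time, whose radius is the distance from the start to the primal-dual solution set. Confining it to a ball smaller by any constant factor is NP-hard.

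## 1. *Introduction*

Eckstein [9] attached to any two maximal monotone operators a third, their *splitting operator*. He showed that the Lions-Mercier algorithm [16], and with it the alternating direction method of multipliers, is the proximal point algorithm [19] applied to that operator.

The alternating direction method is mostly used on highly structured convex programs, so one might hope to say more about it than the general theory does. A basic test is the question of which solution it finds when there are many. For two linear subspaces, the underlying iteration converges to the nearest fixed point [4]. In general, the theory guarantees that the limit is no farther than the starting point from any fixed point, but does not identify it.

This report shows that the hope fails already for linear programming. We establish three facts.

1. Any finite run of the proximal point algorithm in finite dimension can be reproduced, to any accuracy and uniformly over a compact set of starting points, by the alternating direction method on a linear program (Theorem 1).
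2. Deciding whether a given variable converges to a value at most $1/3$ or at least $2/3$, given that one of these holds, is PSPACE-complete (Theorem 2).
3. The fixed point nearest the start estimates the limit with error at most its distance from the start. Unless P = NP, no polynomial-time algorithm improves this guarantee by a constant factor (Theorem 3).

The last two are worst-case statements about rational data written in binary. Our programs are badly scaled, and the simulations use exponentially many iterations. Slow convergence is unavoidable here, since otherwise one could find the limit by running the method.

Analogues of the second fact are known for the simplex method [1], [10] and for online subgradient descent [8]. Those methods take discontinuous steps. Here a single firmly nonexpansive map is iterated, so differences between trajectories are never amplified. Kawamura [14] proved that Lipschitz differential equations with polynomial-time computable right-hand sides can be PSPACE-hard, and we borrow his idea of evaluating quantifiers in layers without feedback. Closest to the first fact are the theorems of Goujon [12] and of Murari, Furuya and Schönlieb [17]. They approximate nonexpansive maps by norm-constrained networks, in which each layer may be chosen separately. We know of no earlier hardness result for the limit of a convex splitting method, and no analogue of the third fact.

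All three results come from an explicit family of points in the splitting operator of a self-dual linear program.

## 2. *Foundations*

As in [9], operators are identified with their graphs, and $J_{r,T}=(I+rT)^{-1}$. Norms are Euclidean, and $t_+=\max\{t,0\}$. We write $P_C$ and $N_C$ for the projection and normal cone operators of a closed convex set $C$. A quantity is *exponentially bounded* if it is at most $2^{p(\ell)}$, where $\ell$ is the input length and $p$ is a fixed polynomial.

A *linear program* is a problem

$$\text{(P)}\qquad \min\ \langle c,u\rangle\quad\text{s.t.}\quad u\in L=\{u\mid Mu=d\},\quad u\in K,$$

where $L\neq\emptyset$ and $K$ is a product of copies of $\mathbb R$, $\mathbb R_+$ and $\{0\}$. The factors $\{0\}$ accommodate slack variables of equations. We call (P) *solvable* if it has an optimal solution. The alternating direction method with penalty $1/\lambda$ is

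$$\begin{aligned}
v^{k+1}&=P_L(u^k-\lambda p^k-\lambda c)\\
u^{k+1}&=P_K(v^{k+1}+\lambda p^k)\\
p^{k+1}&=p^k+\lambda^{-1}(v^{k+1}-u^{k+1}).
\end{aligned}$$

To *start at* $z^0$ means to take $u^0=P_Kz^0$ and $\lambda p^0=z^0-u^0$. The vectors $z^k=u^k+\lambda p^k$ then satisfy $u^k=P_Kz^k$ and $z^{k+1}=Gz^k$, where

$$Gz=P_L(2P_Kz-z-\lambda c)+z-P_Kz .$$

This is the Lions-Mercier map of $A=c+N_L$ and $B=N_K$. It depends on $\lambda$ only through $\lambda c$. We therefore set $\lambda=1$; rescaling $c$ gives our results for any fixed rational $\lambda>0$.

By [9, Propositions 3–5], the splitting operator

$$S=\{(v+b,\;u-v)\mid (u,b)\in B,\ (v,a)\in A,\ v+a=u-b\}$$

is maximal monotone, $G=(I+S)^{-1}$, and $\operatorname{zer}S=\{u+b\mid b\in Bu,\ -b\in Au\}$. Thus, with $K^*$ the dual cone, $\operatorname{zer}S$ consists of the sums $u+b$ for which some $\pi$ satisfies

$$Mu=d,\quad u\in K,\quad -b\in K^*,\quad c+b=M^{\mathsf T}\pi,\quad \langle c,u\rangle\le\langle d,\pi\rangle. \tag{1}$$

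This set is nonempty exactly when (P) is solvable. In that case $z^k$ converges to some $z^\infty\in\operatorname{zer}S$ [19], and $u^k\to u^\infty=P_Kz^\infty$. For all $\bar z\in\operatorname{zer}S$ and all $k$,

$$\|z^{k+1}-\bar z\|^2+\|z^{k+1}-z^k\|^2\le\|z^k-\bar z\|^2,\qquad \|z^\infty-\bar z\|\le\|z^k-\bar z\|. \tag{2}$$

If $T$ is maximal monotone and $x^0\in\operatorname{dom}T$, there is a unique Lipschitz curve with $x(0)=x^0$ and $-x'(t)\in Tx(t)$ for almost all $t\ge0$ [6]. We call it the *trajectory* of $T$ from $x^0$. That proximal and splitting iterations with small steps follow trajectories is classical [6], [16]. We need a quantitative form.

**Lemma 1.** Let $S$ be any maximal monotone operator on $\mathbb R^N$, let $X:[0,\tau]\to\mathbb R^N$ be Lipschitz, and let $h,V>0$ and $\eta\ge0$. Suppose that for almost every $t$ there is a pair $(p,hy)\in S$ with

$$\|p-X(t)\|\le\eta,\qquad \|y+X'(t)\|\le\eta,\qquad \|y\|\le V.$$

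Put $\beta=\eta+hV$, $z^0=X(0)$ and $z^{k+1}=(I+S)^{-1}z^k$. Then, whenever $kh\le\tau$,

$$\|z^k-X(kh)\|\le 2\beta+2\eta\tau+2\sqrt{\tau V\beta}.$$

*Proof.* Take such a pair $(p_0,hy_0)$ at a time $t_0$, and let $\tilde z^k$ be the iterates from $\tilde z^0=p_0+hy_0$. Then $\tilde z^1=p_0$, so by nonexpansiveness every step has length at most $hV$. Let $Z$ be the piecewise linear curve with $Z(kh)=\tilde z^k$, and put $e=Z-X$.

For $kh<t<(k+1)h$ we have $(\tilde z^{k+1},-hZ'(t))\in S$. Monotonicity gives $\langle\tilde z^{k+1}-p,\;Z'+y\rangle\le0$. Also $\|e-(\tilde z^{k+1}-p)\|\le\beta$. Hence, almost everywhere,

$$\langle e,e'\rangle=\langle e,Z'+y\rangle-\langle e,y+X'\rangle\le2V\beta+\eta\|e\|.$$

So $\mu=\max\|e\|$ satisfies $\mu^2\le\|e(0)\|^2+4\tau V\beta+2\eta\tau\mu$, whence

$$\mu\le\|e(0)\|+2\sqrt{\tau V\beta}+2\eta\tau.$$

Finally, $\|z^k-\tilde z^k\|\le\|e(0)\|\le\beta+\|X(t_0)-X(0)\|$. Let $t_0\to0$. ■

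## 3. *The Splitting Operator of a Self-Dual Program*

A *skew system* on $\mathbb R^n$ consists of a skew-symmetric matrix $\Sigma$ of some order $n+m$ and a vector $q\in\mathbb R^{n+m}$. It *generates* a pair $(x,y)\in\mathbb R^n\times\mathbb R^n$ if there is a *witness* $(w,s)$ with

$$\Sigma(x,w)+q=(y,s),\qquad w\ge0,\quad s\ge0,\quad\langle w,s\rangle=0.$$

For $\delta>0$, put

$$D=\operatorname{diag}(\delta I_n,I_m),\qquad \Sigma_\delta=D\Sigma D,\qquad q_\delta=\delta Dq.$$

Consider the following program, which is self-dual in the sense of [11]:

$$(\mathrm P_\delta)\qquad\min\ \langle q_\delta,u'\rangle\quad\text{s.t.}\quad u''=\Sigma_\delta u'+q_\delta,\quad u'\in\mathbb R^n\times\mathbb R^m_+,\quad u''\in\{0\}^n\times\mathbb R^m_+.$$

It has the form (P) with $u=(u',u'')$. Its first $n$ variables are free, so $u^k$ and $z^k$ agree in those coordinates. Define $Ex=(x,0,-x,0)$, so that $\|Ex\|=\sqrt2\|x\|$.

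**Proposition 1.** Let $S$ be the splitting operator of $(\mathrm P_\delta)$. If the system generates $(x,y)$ with witness $(w,s)$, then there is a $p$ with

$$(p,\;\delta^2Ey)\in S,\qquad\|p-Ex\|=\sqrt2\,\delta\|w-s\|.$$

*Proof.* Put $\xi=(x,\delta w)$, $\sigma=(0,\delta s)$ and $e=(\delta^2y,0)$. Then $\Sigma_\delta\xi+q_\delta=\delta D(y,s)=\sigma+e$. Set

$$u=(\xi+e,\ \sigma),\quad b=-(\sigma,\ \xi+e),\quad v=(\xi,\ \sigma+e),\quad a=(\sigma+e,\ \xi).$$

We have $u\in K$, $-b\in K^*$ and $\langle u,b\rangle=-2\delta^2\langle w,s\rangle=0$. Hence $(u,b)\in B$.

Next, $v\in L$. By skew symmetry, $a-c=(\Sigma_\delta\xi,\xi)$ is orthogonal to every vector $(\zeta,\Sigma_\delta\zeta)$. Hence $(v,a)\in A$.

Both $v+a$ and $u-b$ equal $(\xi+\sigma+e,\ \xi+\sigma+e)$. Therefore $(v+b,u-v)\in S$. Here $u-v=(e,-e)=\delta^2Ey$, and

$$v+b=Ex+\delta(0,\,w-s,\,0,\,s-w).\qquad■$$

For small $\delta$, then, the witness is almost invisible in the iterate. We next identify two families of operators that skew systems generate.

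**Lemma 2.** For every finite monotone set $\{(x_i,y_i)\}_{i=1}^m$, some skew system generates all its members.

*Proof.* Put $F_{ij}=-\frac12\langle y_i+y_j,\;x_i-x_j\rangle$, so that $F$ is skew-symmetric. The equations

$$y=\sum_jw_jy_j,\qquad s_i=-\langle y_i,x\rangle+\sum_jF_{ij}w_j+\langle y_i,x_i\rangle$$

define a skew system. Take $x=x_j$, and let $w$ be the $j$th unit vector. Then $y=y_j$ and $s_i=\frac12\langle y_i-y_j,\;x_i-x_j\rangle$. Thus $s\ge0$ and $s_j=0$. ■

A *presentation* of a convex function $\varphi$ is a formula

$$\varphi(x)=\max\{\langle Cx+c_0,\pi\rangle\mid\pi\ge0,\ F\pi\le g\}$$

with rational data and a nonempty bounded feasible set. Maxima of finitely many rational affine functions have presentations. From given presentations one readily writes down presentations of sums, nonnegative rational multiples, and compositions with rational affine maps. To present $\varphi_+$, replace $F\pi\le g$ by $F\pi\le tg$, $0\le t\le1$. These operations take polynomial time.

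**Proposition 2.** Suppose we are given a rational skew-symmetric matrix $\Omega$, a presentation of $\varphi$, a rational point $x^0$, a positive integer $\tau$, and a rational $\varepsilon>0$, all in binary. Let $x(\cdot)$ be the trajectory of $T=\Omega+\partial\varphi$ from $x^0$.

In polynomial time one can construct a linear program with the following property. If $\bar x\in\operatorname{zer}T$ and $\|\bar x-x(\tau)\|\le2$, then the program is solvable, and for the start $z^0=0$,

$$\begin{aligned}
\operatorname{dist}(0,\operatorname{zer}S)&\le\sqrt2\,\|\bar x-x^0\|+\varepsilon,\\
\|z^\infty-E(\bar x-x^0)\|&\le\sqrt2\,\|x(\tau)-\bar x\|+\varepsilon.
\end{aligned}$$

*Proof.* The subgradients of $\varphi$ at $x$ are the vectors $C^{\mathsf T}\pi$ with $\pi$ optimal in the presentation. By complementary slackness, $y\in Tx$ exactly when

$$\begin{pmatrix}\Omega&C^{\mathsf T}&0\\-C&0&F^{\mathsf T}\\0&-F&0\end{pmatrix}\begin{pmatrix}x\\ \pi\\ \omega\end{pmatrix}+\begin{pmatrix}0\\-c_0\\g\end{pmatrix}=\begin{pmatrix}y\\s_1\\s_2\end{pmatrix}$$

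for some nonnegative, mutually orthogonal $w=(\pi,\omega)$ and $s=(s_1,s_2)$. This is a skew system. Altering its constant vector, we obtain one that generates $(x-x^0,y)$ for all $(x,y)\in T$.

Any optimal dual solution $\omega$ will serve, so take a basic one. By Cramer's rule, $\|w-s\|$ is at most $1+\|x\|$ times an exponentially bounded constant. The Lipschitz constant $\Lambda$ of $\varphi$ is also exponentially bounded, and $\|x(t)\|\le\|x^0\|+\Lambda t$. We therefore have exponential bounds $V$ on $\sqrt2\|x'(t)\|$ for $t\le\tau$, and $W$ on $\sqrt2\|w-s\|$ at all points within distance 2 of $x([0,\tau])$.

By Proposition 1, Lemma 1 applies to $(\mathrm P_\delta)$ with

$$X(t)=E(x(t)-x^0),\qquad h=\delta^2,\qquad\eta=\delta W.$$

Take $\delta=2^{-\ell}$, with $\ell$ polynomially large, so that $\eta$ and the error bound of the lemma are both at most $\varepsilon/3$.

Applied to $(\bar x-x^0,0)$, Proposition 1 also gives $\bar z\in\operatorname{zer}S$ within $\varepsilon/3$ of $E(\bar x-x^0)$. This proves solvability and the first inequality. By (2),

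$$\|z^\infty-\bar z\|\le\|z^{\tau/h}-\bar z\|\le\sqrt2\|x(\tau)-\bar x\|+2\varepsilon/3,$$

which gives the second. ■

## 4. *Relationship to the Proximal Point Algorithm*

**Theorem 1.** Let $T$ be maximal monotone on $\mathbb R^n$, let $Y\subset\mathbb R^n$ be compact, and let $r_0,\dots,r_{m-1}$ and $\varepsilon$ be positive. There are a solvable linear program, an affine map $\iota$, and a positive integer $\nu$ with the following property.

For any $x^0\in Y$, put $x^{k+1}=J_{r_k,T}x^k$, and start the alternating direction method at $\iota(x^0)$. Then for $k=0,\dots,m$, the vector of the first $n$ coordinates of $u^{\nu k}$ is within $\varepsilon$ of $x^k$.

*Proof.* We first reduce to Lipschitz $T$. The Yosida approximation $T_\mu=\{(x+\mu y,y)\mid(x,y)\in T\}$ is maximal monotone, everywhere defined and Lipschitz. If $z=x+ry$ with $(x,y)\in T$, then $J_{r,T_\mu}(z+\mu y)=x+\mu y$. Hence

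$$\|J_{r,T_\mu}z-J_{r,T}z\|\le2\mu\|y\|.$$

By nonexpansiveness, these errors at worst add up over the $m$ steps. At a cost of $\varepsilon/3$, uniformly on $Y$, we may thus assume that $T$ is Lipschitz.

Join the iterates from each $x^0\in Y$ by the curve

$$\gamma(k+s)=x^{k+1}+\tfrac12(1+\cos\pi s)\,r_kTx^{k+1},\qquad0\le s\le1.$$

Both $\gamma$ and $\gamma'$ are bounded and Lipschitz on $[0,m]$, uniformly in $x^0$. For two such curves at equal times, monotonicity and Lipschitz continuity of $T$ give

$$\langle\gamma-\tilde\gamma,\;\gamma'-\tilde\gamma'\rangle\le0,\qquad\|\gamma'-\tilde\gamma'\|\le C\|x^{k+1}-\tilde x^{k+1}\|\le C\|\gamma-\tilde\gamma\|, \tag{3}$$

for some constant $C$.

Choose $\kappa>0$ so small that $P(t)=e^{-\kappa t}\gamma(t)$ is always within $\varepsilon/3$ of $\gamma(t)$. Put $Q(t)=e^{-\kappa t}\gamma'(t)$. Compare two curves at times $t$ and $\tilde t$, and write $\Delta=P(t)-\tilde P(\tilde t)$ and $\theta=|t-\tilde t|$. Replacing $\tilde t$ by $t$ changes $\tilde P$ and $\tilde Q$ by $O(\theta)$. So (3) yields a uniform constant $C'$ with

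$$\langle\Delta,\;Q(t)-\tilde Q(\tilde t)\rangle\le C'(\|\Delta\|\theta+\theta^2).$$

Now add one coordinate to record the time, setting $\xi(t)=(P(t),Re^{-\kappa t})$. Then $-\xi'=\kappa\xi-(Q,0)$, and so

$$\langle\xi(t)-\tilde\xi(\tilde t),\;-\xi'(t)+\tilde\xi'(\tilde t)\rangle\ge\kappa\|\Delta\|^2+\kappa^3R^2e^{-2\kappa m}\theta^2-C'(\|\Delta\|\theta+\theta^2).$$

For large $R$ the right side is always nonnegative, and so is $\langle\xi,-\xi'\rangle$. Fix such an $R$. The pairs $(\xi(t),-\xi'(t))$, over all times and all $x^0\in Y$, then form together with $(0,0)$ a bounded monotone set.

Take a finite $\eta_0$-dense subset containing $(0,0)$, and apply Lemma 2 on $\mathbb R^{n+1}$. Let $W$ bound $\|w-s\|$ over its finitely many witnesses. By Proposition 1, $(\mathrm P_\delta)$ is solvable. Moreover, Lemma 1 applies to every curve $E\xi$, with $h=\delta^2$, $\eta=\sqrt2(\eta_0+\delta W)$, and $V$ independent of $\eta_0$ and $\delta$.

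Choose first $\eta_0$ and then $\delta$ so that the error is at most $\varepsilon/3$ and $\nu=\delta^{-2}$ is an integer. Set $\iota(x^0)=E(x^0,R)$. ■

Theorem 1 gives no bound on the size of the program. The next two sections use Proposition 2, which does.

## 5. *Computing the Limit*

**Theorem 2.** Consider solvable linear programs with rational data, and the start $z^0=0$.

(a) The limit $z^\infty$, and hence $u^\infty$, can be computed to within $2^{-\ell}$ in space polynomial in $\ell$ and the size of the program.

(b) It is PSPACE-hard to distinguish programs with $u^\infty_1\le1/3$ from programs with $u^\infty_1\ge2/3$.

*Proof of (a).* The rational system (1) has an exponentially bounded solution. Hence $R=\operatorname{dist}(0,\operatorname{zer}S)$ and all the iterates are exponentially bounded. The step lengths are nonincreasing, so (2) gives $\|z^k-z^{k+1}\|\le R/\sqrt{k+1}$.

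Write $z^k=u+b$ and $z^{k+1}=v+b$ as in the definition of $S$, with $a=c-M^{\mathsf T}\pi$. The two cone conditions of (1) hold exactly. Since $\langle u,b\rangle=0$, the remaining residuals are

$$Mu-d=M(u-v),\qquad c+b-M^{\mathsf T}\pi=u-v,$$

$$\langle c,u\rangle-\langle d,\pi\rangle=\langle c+v+b,\;u-v\rangle.$$

Hoffman's theorem [13] bounds the distance to the solutions of a consistent linear system by a constant times the violation. For rational systems that constant is exponentially bounded [20, Chapter 10]. Using (2), we obtain

$$\|z^k-z^\infty\|\le2\operatorname{dist}(z^k,\operatorname{zer}S)\le H/\sqrt{k+1},$$

with $H$ exponentially bounded.

It thus suffices to perform a number of iterations having polynomially many digits. Because $G$ is nonexpansive, rounding errors at worst add up. So polynomially many digits of each iterate also suffice. ■

For (b), we first show how a convex function can operate a circuit with memory. The circuit has real *registers* $y_0,\dots,y_n$. A *signal* is a rational affine function of registers already introduced. Each register has a convex potential $\Phi_j$, of one of three kinds.

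- The *clock* $y_0=\theta$ starts at 0, and $\Phi_0=|\theta-2^m|$ for a given integer $m\ge1$.
- A *gate* with input signal $f$ starts at the initial value of $f_+$, and
$$\Phi_j=K_j\,(2\max\{f,0,y_j\}-y_j)=K_j\,(|y_j-f_+|+f_+).$$
- A *latch* with data signal $f$ and enabling signal $g$ starts at 0, and
$$\Phi_j=10\,\big(|y_j-f|-2(1-g)\big)_+ .$$

Put $K_0=1$, and $K_j=10$ for latches. For a gate with $f=\sum_{i<j}c_iy_i+\text{const}$, put $K_j=1+\sum_{i<j}|c_i|(K_i+1)$.

Let $\tau=2^{m+1}+m+1$, let the integer $\Lambda$ bound the Lipschitz constants of all the $\Phi_j$, and let $\Gamma=3\tau n\Lambda$. Define

$$x_j=\Gamma^{n-j}y_j,\qquad\varphi(x)=\sum_{j=0}^n\Gamma^{2(n-j)}\Phi_j(y).$$

A presentation of $\varphi$ can be computed in time polynomial in $m$ and the size of the circuit.

**Lemma 3.** Along the trajectory of $\partial\varphi$, the following hold on $[0,\tau]$.

(i) The clock rises at a speed in $[2/3,4/3]$ until it reaches $2^m$, and then stays there.

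(ii) Every gate equals $f_+$ at all times.

(iii) Suppose the two signals of a latch stay in $[0,1]$. While $g=0$, the latch moves at speed at most $1/(3\tau)$. While $f$ is constant, $|y_j-f|$ increases at rate at most $1/(3\tau)$. For the last register both rates are zero. While $f$ is constant and $g=1$, the latch reaches $f$ within time $1/6$ and stays there.

*Proof.* By the sum and chain rules, for almost every $t$ there are subgradients $\xi^i\in\partial\Phi_i(y)$ with

$$-y_j'=\xi^j_j+\sum_{i>j}\Gamma^{2(j-i)}\xi^i_j .$$

The first term is a subgradient of $\Phi_j$ as a function of $y_j$ alone. The sum has magnitude at most $n\Lambda/\Gamma^2\le1/(3\tau)$, and is empty for $j=n$. This proves (i), and shows that $|y_j'|\le K_j+1$ for all $j$.

A gate that differs from $f_+$ moves toward it at speed at least $K_j-1$, while $f_+$ moves at speed at most $K_j-1$. So $|y_j-f_+|$ is nonincreasing. This proves (ii).

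For a latch, the first term never pushes $y_j$ away from $f$. Hence $y_j$ stays within $1/3$ of $[0,1]$, and $|y_j-f|\le4/3$. The first term therefore vanishes when $g=0$. When $g=1$ and $y_j\ne f$, the latch moves toward $f$ at speed at least 9. These facts give (iii). ■

*Proof of Theorem 2(b).* It is PSPACE-complete to evaluate a quantified Boolean formula $Q_1\beta_1\cdots Q_m\beta_m\,\Psi(\beta)$ [22]. We build a circuit of polynomial size that does so. By Lemma 3(ii), gates let us form absolute values, minima and maxima of signals, as well as the truncation $[f]=f_+-(f-1)_+$.

*Timing signals.* For $k=0,\dots,2^m-1$, *window* $k$ is the time during which $k\le\theta\le k+\frac12$. Define

$$r_0=\theta,\qquad\beta_i=[\,2(r_{i-1}-2^{m-i})+1\,],\qquad r_i=r_{i-1}-2^{m-i}\beta_i .$$

By induction on $i$, throughout window $k$ the signals $\beta_1,\dots,\beta_m$ are the binary digits of $k$, most significant first.

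Next put $d_0=|\theta-\frac14|$ and $d_i=|d_{i-1}-2^{m-i}|$. Each step preserves distance to the integers, and $0\le d_m\le1$. Hence

$$\sigma=[\,2-8\min\{d_m,1-d_m\}\,]$$

vanishes outside the windows. It equals 1 for $k+\frac18\le\theta\le k+\frac38$, which takes longer than time $1/6$.

Finally, $\rho=[\,2(\theta-2^m)+1\,]$ vanishes until the last window ends, and equals 1 once the clock stops.

*Quantifiers.* Let $f_m$ be $\Psi(\beta)$, with the connectives evaluated as $\min$, $\max$ and $1-(\cdot)$. For $i=m,\dots,1$, introduce a latch $w_i$ with data $f_i$ and enabling signal $(\sigma-\beta_i)_++\rho$. Then set

$$f_{i-1}=\begin{cases}\max\{[3w_i-1],\,f_i\}&\text{if }Q_i=\exists,\\ \min\{[3w_i-1],\,f_i\}&\text{if }Q_i=\forall.\end{cases}$$

The last register $y_n$ is a latch with data $f_0$ and enabling signal $\sigma$. All the data and enabling signals lie in $[0,1]$.

Let $\Psi_i(\beta_1,\dots,\beta_i)$ be the truth value of $Q_{i+1}\beta_{i+1}\cdots Q_m\beta_m\Psi$. We claim that $f_i=\Psi_i(\beta_1,\dots,\beta_i)$ throughout every window in which $\beta_{i+1}=\dots=\beta_m=1$. This is clear for $i=m$.

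Assume the claim for $i$, and consider a window $k$ with digits $(\beta_1,\dots,\beta_{i-1},1,1,\dots,1)$. The earlier window $k'=k-2^{m-i}$ has the same digits, except that the $i$th is 0. During window $k'$ the latch $w_i$ therefore reaches $\Psi_i(\beta_1,\dots,\beta_{i-1},0)$.

From the end of window $k'$ through window $k$, its enabling signal is zero. This is because $\beta_i=1$ in the windows after $k'$, and $\sigma=0$ between windows. By Lemma 3(iii), $w_i$ remains within $1/3$ of the stored value, so $[3w_i-1]$ equals that value exactly. In window $k$ we also have $f_i=\Psi_i(\beta_1,\dots,\beta_{i-1},1)$. The claim follows for $i-1$.

*The limit.* In the last window, $y_n$ reaches the truth value $\Psi_0$, and it keeps this value up to time $\tau$. The clock stops before time $2^{m+1}$. After that, $f_m$ is constant and every $w_i$ has enabling signal 1. So $w_m,\dots,w_1$ come to rest in turn, each within time $1/6$.

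The whole trajectory is thus constant on $[\tau-1,\tau]$, and $x(\tau)\in\operatorname{zer}\partial\varphi$. List $x_n=y_n$ as the first coordinate. Proposition 2, with $\Omega=0$, $\bar x=x(\tau)$ and $\varepsilon=1/3$, gives a solvable program with $|u_1^\infty-\Psi_0|\le1/3$. ■

## 6. *Estimating the Limit*

The gap in Theorem 2 is exponentially small compared with the distance traveled. This leaves open whether one can locate the limit roughly.

Call an algorithm an *$\alpha$-predictor* if, for every solvable rational linear program and the start $z^0=0$, it returns a rational point $\hat z$ with

$$\|\hat z-z^\infty\|\le\alpha\operatorname{dist}(0,\operatorname{zer}S).$$

**Theorem 3.** There is a polynomial-time 1-predictor. If there is a polynomial-time $\alpha$-predictor for some constant $\alpha<1$, then P = NP.

We use the following consequence of the PCP theorem [2] and parallel repetition [18]. For each $\gamma>0$ there are an alphabet size $a$ and a polynomial-time map from Boolean formulas to nonempty lists of constraints, each on two distinct variables over that alphabet. If the formula is satisfiable, some assignment satisfies all the constraints. Otherwise no assignment satisfies more than a fraction $\gamma$ of them.

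The next lemma puts this in geometric form. It follows the approach used to prove that quadratic maximization over polytopes is hard [5], [7].

**Lemma 4.** Fix a positive integer $k$ and $\eta>0$. From $k$ Boolean formulas one can compute in polynomial time a perfect square $m$ and presentations of the support functions of polytopes $\Pi_1,\dots,\Pi_k$ in the unit ball of $\mathbb R^m$, such that:

- if formula $i$ is satisfiable, $\Pi_i$ contains a vector whose entries are all $\pm1/\sqrt m$;
- otherwise, $\Pi_i$ lies in the ball of radius $\eta/2$ about the origin.

*Proof.* Take $\gamma=\eta^2/4$. By adding symbols that satisfy no constraint, make $a$ a power of 2. Let $H$ be a Hadamard matrix of order $a^2$.

For one formula, introduce unknowns $\pi_v(s)\ge0$ for each variable $v$ and symbol $s$, with $\sum_s\pi_v(s)\le1$. For each constraint $e$ on variables $v,v'$, introduce $p_e\in\mathbb R^{a^2}$. Require $p_e$ to vanish on forbidden pairs, and require

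$$0\le p_e(s,s')\le\min\{\pi_v(s),\pi_{v'}(s')\}.$$

Assign the variables independently at random, from distributions dominating the $\pi_v$. Since $p_e(s,s')^2\le\pi_v(s)\pi_{v'}(s')$, the probability that $e$ is satisfied is at least $\|p_e\|^2$.

Now $\|Hp_e\|^2=a^2\|p_e\|^2$. So the mean square of the entries of the vector $(Hp_e)_e$ is at most 1, and is at most $\gamma$ if the formula is unsatisfiable. A satisfying assignment lets us take each $p_e$ to be a coordinate vector, which makes all entries $\pm1$.

Let $m$ be the square of the product of the dimensions obtained for the $k$ formulas. Repeat each vector until it has $m$ entries, and divide by $\sqrt m$. ■

The construction below uses a rotation to carry a unit vector past all the sign patterns. If it meets a pattern in $\Pi_i$, a sequence of ever weaker penalties turns it toward an $i$th output axis, with almost no loss of length. Turning a vector by many small convex steps goes back at least to Baillon [3].

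*Proof of Theorem 3.* The point of $\operatorname{zer}S$ nearest the origin solves a convex quadratic program with constraints (1), so it can be computed in polynomial time [15]. By (2), returning it is a 1-predictor.

Now suppose there is a polynomial-time $\alpha$-predictor with $\alpha<1$. Fix integers $k,J$ with

$$\alpha+6/\sqrt J<\sqrt{1-1/k}, \tag{4}$$

and put $\eta=J^{-2}$. Fix angles $0=\theta_0<\dots<\theta_J=\pi/2$ with rational sines and cosines, and with gaps at most $2/J$. Given $k$ formulas, apply Lemma 4.

*The operator.* We work with states $\zeta=(x,y)\in\mathbb C^m\times\mathbb R^k$, regarded as a real Euclidean space. Put

$$\omega=3J+1,\qquad V=\omega^m+1,\qquad\Gamma=14V/\eta^3,\qquad\tau=7V\Gamma^{kJ}/\eta^2 .$$

These integers have polynomially many digits. Let $U_t$ rotate each coordinate $x_l$ through the angle $\omega^lt$. Let $\Omega$ be the integer skew-symmetric matrix with $e^{-t\Omega}(x,y)=(U_tx,y)$.

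For $1\le i\le k$ and $1\le j\le J$, define

$$\psi_i(x)=\max_{\xi\in\Pi_i}\langle\xi,\operatorname{Re}x\rangle,\qquad f_{ij}(x,y)=\big(\psi_i(x)\sin\theta_j-y_i\cos\theta_j-\eta\big)_+,$$

$$\varphi=\sum_{i,j}\Gamma^{-((i-1)J+j)}f_{ij}.$$

Each $f_{ij}$ is convex and 1-Lipschitz, so $\varphi$ is $(2/\Gamma)$-Lipschitz. Every point $(0,y)$ with $y\ge0$ is a zero of $T=\Omega+\partial\varphi$.

Let $\zeta(t)$ be the trajectory of $T$ from $\zeta^0=(x^0,0)$, where $x^0=(1,\dots,1)/\sqrt m$. Since $\varphi(0)=0$, convexity gives $\frac{d}{dt}\frac12\|\zeta\|^2\le-\varphi(\zeta)$. Therefore

$$\|\zeta\|\le1,\qquad\|\zeta'\|\le V,\qquad\int_0^\infty\varphi(\zeta)\,dt\le\tfrac12. \tag{5}$$

As $\varphi$ is nonincreasing in each $y_i$, each $y_i(t)$ is nondecreasing, and hence nonnegative. If formula $i$ is unsatisfiable, then $\psi_i(x(t))\le\eta/2$. In that case all the $f_{ij}$ vanish in a neighborhood of the trajectory.

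Suppose some formula is satisfiable, and from now on let $i$ index the first such formula. Let $e_i$ be the $i$th unit vector of $\mathbb R^k$. We shall prove that

$$\|\zeta(\tau)-(0,e_i)\|\le4/\sqrt J. \tag{6}$$

Write $\nu_j=(i-1)J+j$, and define

$$\mu(t)=\langle x(t),U_tx^0\rangle,\qquad D_j(t)=\mu(t)\sin\theta_j-y_i(t)\cos\theta_j .$$

*The rotation finds a satisfying pattern.* We first show that for every $t$ there is an $s\in[0,2\pi]$ with

$$\psi_i(U_sx(t))\ge\mu(t)-\eta. \tag{7}$$

Take $\xi\in\Pi_i$ with entries $\pm1/\sqrt m$. For $l=1,\dots,m$ in turn, adjust $s$ by at most $\pi\omega^{-l}$ so that the $l$th coordinate of $U_sx(t)$ is a nonnegative multiple of $\xi_l$. Later adjustments change its argument by at most $\pi/(\omega-1)$ in total, and $\cos(\pi/(3J))\ge1-\eta$. Hence

$$\psi_i(U_sx(t))\ge(1-\eta)\sum_l|x_l(t)|/\sqrt m .$$

The last sum, including the factor $1/\sqrt m$, lies between $\mu(t)$ and 1. Reducing $s$ modulo $2\pi$ gives (7).

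*Each penalty eventually takes effect.* Let $j\ge1$, suppose $D_j(t)>5\eta$, and take $s$ as in (7). Then $f_{ij}(U_sx(t),y(t))>3\eta$. Over a time of at most $2\pi$, the trajectory departs from pure rotation by at most $4\pi/\Gamma\le\eta$. So $f_{ij}(\zeta(t+s))>2\eta$, and the speed bound in (5) gives

$$\int_t^{t+7}f_{ij}(\zeta)\ge\eta^2/V .$$

But (5) bounds the integral of $f_{ij}$ over all time by $\Gamma^{\nu_j}/2$.

Put $t_0=0$, and note that $D_0(0)=0$. Let $t_j$ be the first of the times $t_{j-1},\ t_{j-1}+7,\ t_{j-1}+14,\dots$ at which $D_j\le5\eta$. The preceding bounds give $t_j-t_{j-1}\le7V\Gamma^{\nu_j}/(2\eta^2)$. Summing, we obtain

$$D_j(t_j)\le5\eta,\qquad t_j\le7V\Gamma^{\nu_j}/\eta^2\le\tau. \tag{8}$$

*Little length is lost.* Define

$$g_j(t)=(\cos\theta_j\,U_tx^0,\ \sin\theta_j\,e_i),\qquad C_j(t)=\langle\zeta(t),g_j(t)\rangle.$$

For $1\le j'\le j$, the function $f_{ij'}$ is nonincreasing in the direction $g_j(t)$. Indeed, $\psi_i$ is 1-Lipschitz and

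$$\sin\theta_{j'}\cos\theta_j-\cos\theta_{j'}\sin\theta_j\le0.$$

Every subgradient of $f_{ij'}$ thus has a nonpositive inner product with $g_j(t)$.

In the derivative of $C_j$, the rotation terms cancel, and the earlier formulas contribute nothing. Only penalties with weight smaller than $\Gamma^{-\nu_j}$ can contribute negatively. Hence $C_j'\ge-2\Gamma^{-\nu_j-1}$, and (8) gives

$$C_j(t_j)\ge C_j(t_{j-1})-\frac{14V}{\eta^2\Gamma}=C_j(t_{j-1})-\eta .$$

With $\Delta=\theta_j-\theta_{j-1}$, the addition formulas give

$$C_j=C_{j-1}\cos\Delta-D_{j-1}\sin\Delta.$$

Since $|C_{j-1}|\le1$ and $1-\cos\Delta\le2\eta$, it follows that $C_j(t_j)\ge C_{j-1}(t_{j-1})-8\eta$. Starting from $C_0(0)=1$, we reach

$$y_i(\tau)\ge y_i(t_J)=C_J(t_J)\ge1-8/J.$$

Then $\|\zeta(\tau)-(0,e_i)\|^2\le2-2y_i(\tau)\le16/J$, which is (6).

*Using the predictor.* Apply Proposition 2 with $\varepsilon=1/J$. Using the zero of $T$ at the origin, we see that the program is solvable whatever the formulas are, and that $\operatorname{dist}(0,\operatorname{zer}S)\le\sqrt2+1/J$.

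Put $Z_l=E((0,e_l)-\zeta^0)$ for $l=1,\dots,k$, and let $\hat z$ be the predictor's answer. Using the zero $(0,e_i)$ and (6), we find

$$\|\hat z-Z_i\|\le\alpha\Big(\sqrt2+\frac1J\Big)+\frac{4\sqrt2}{\sqrt J}+\frac1J\le\sqrt2\Big(\alpha+\frac6{\sqrt J}\Big).$$

The mean squared distance of the $Z_l$ from any point is at least that from their centroid, which is $2(1-1/k)$. By (4), a point $Z_l$ farthest from $\hat z$ cannot be $Z_i$. Discard the corresponding formula.

We can therefore reduce any $k$ formulas to $k-1$ in polynomial time, without changing whether at least one is satisfiable. A pruning argument in the manner of Selman [21] now decides satisfiability. Begin with a list containing the given formula. For each variable in turn, substitute both truth values in every formula on the list, and then discard formulas until fewer than $k$ remain. When no variables are left, evaluate the remaining formulas. Hence P = NP. ■

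## 7. *Conclusion*

The splitting operator was introduced to transfer proximal point theory to the alternating direction method. Used in the other direction, it shows how much of the generality of that theory is already present in linear programming. In finite dimension, every finite proximal point computation occurs there to any desired accuracy. Predicting which optimal solution is selected is PSPACE-complete, although finding some optimal solution takes polynomial time. Unless P = NP, the estimate of the limit supplied by the elementary inequality (2) cannot be improved by a constant factor in polynomial time.

Our programs use coefficients of widely different sizes. We do not know whether the hardness persists for programs with small integer coefficients, such as network flow problems with small costs and capacities.
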